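# Tracking rates for Elo ratings with diffusing skills

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for the Elo algorithm have mainly been proved for players of constant skill, although the algorithm is used because skills change. We study how accurately Elo follows changing skills, and whether another method can do substantially better. The setting is the Bradley–Terry model with bounded skills that diffuse independently, with a relaxation time of $\tau$ rounds. For an arbitrary comparison graph, we bound the mean squared error of unprojected Elo from below at every step size, and from above by the same expression in an explicit range of parameters. The constants depend neither on the number of players nor on the spectral gap. On connected graphs of bounded degree we obtain a dichotomy: optimally tuned Elo is within a constant factor of the best estimator if and only if a truncated Green function is bounded, a finite form of transience. In particular, Elo attains the optimal error $\tau^{-1/2}$ on expanders and on lattices of dimension at least three. On large lattices it loses at least a factor $\sqrt{\log\tau}$ in dimension two and a power of $\tau$ in dimension one. The dichotomy holds over any fixed number of relaxation times for plain Elo, and over all longer horizons if the ratings are slowly regressed to the mean.

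*Keywords:* Bradley–Terry model, Elo rating, Green function, online learning, tracking.

## 1. Introduction

Let $\{1,\dots,n\}$, $n\ge2$, be a set of players, and let $\rho_t\in\mathbb R^n$ be the vector of their skills in round $t\ge0$. For a pair $e=\{i,j\}$ with $i<j$, let $b_e\in\mathbb R^n$ have entry $1$ at $i$, entry $-1$ at $j$, and zeros elsewhere. The games of round $t$ form a matching $\mathsf M_t$, that is, a set of disjoint pairs. For $e\in\mathsf M_t$, let $S_{t,e}\in\{0,1\}$ indicate that $i$ beats $j$. Given all skills and matchings, the outcomes are independent, and $S_{t,e}=1$ with probability
$$\sigma(b_e\cdot\rho_t),\qquad\text{where }\sigma(x):=1/(1+\mathrm e^{-x}).$$
Only differences of skills enter this formula. The quantity to be learned is therefore $\Pi\rho_t$, where $\Pi$ is the orthogonal projection onto the zero-sum vectors.

**Definition 1.1 (Elo algorithm).** Given a step size $\eta\in(0,1]$ and a regression rate $\beta\in[0,1]$, put $X_0:=\Pi\rho_0$ and
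$$X_{t+1}:=(1-\beta)X_t+\eta\sum_{e\in\mathsf M_t}\bigl(S_{t,e}-\sigma(b_e\cdot X_t)\bigr)b_e .$$
The tracking risk over $T$ rounds is
$$\mathcal R_T(\eta,\beta):=\frac1{nT}\sum_{t=0}^{T-1}\mathbb E|X_t-\Pi\rho_t|^2 ,$$
where $|\cdot|$ is the Euclidean norm.

The case $\beta=0$ is the original algorithm [6], which we call plain Elo. The ratings are never projected onto a bounded set. Starting from the true skills separates tracking from initial learning; other starting points are treated in Remark 4.5.

As a benchmark, let $\mathcal R_T^*$ be the infimum of the same risk over all estimators $\hat X_t$ that are functions of $\rho_0$ and of the games before round $t$. This is the risk of the exact Bayesian filter.

Aldous [1] drew attention to the lack of a theory of how accurately Elo tracks changing skills. He studied the question by simulation and heuristics, for randomly matched players whose skills are independent stationary processes. In our notation, the problem is to determine the size of $\mathcal R_T$ and to decide when tuning $\eta$ makes it comparable with $\mathcal R^*_T$. Rating systems serve very large populations, so the answer should be uniform in $n$.

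For bounded diffusing skills, we show that the answer is governed by how often a random walk from opponent to opponent returns to its starting point.

## 2. Main results

We fix a constant $B\ge1$. Throughout, $c,C>0$ denote constants that depend only on $B$ and may change from line to line. The constants $c_A,C_A$ may also depend on a parameter $A$. The first assumption concerns the schedule.

**(A1)** The matchings $\{\mathsf M_t\}_{t\ge0}$ are i.i.d. and independent of the skills. The probabilities $q_e:=\mathbb P(e\in\mathsf M_0)$ satisfy $\sum_eq_e\ge n/B$.

The pairs with $q_e>0$ form the comparison graph. Its Laplacian $L:=\sum_eq_eb_eb_e^\top$ has eigenvalues $0=\lambda_0\le\lambda_1\le\dots\le\lambda_{n-1}\le2$. Define
$$g(s):=\frac1n\sum_{k=1}^{n-1}\frac1{s+\lambda_k}.$$
The matrix $P:=I-L$ is the transition matrix of a random walk on the players, and for $s>0$,
$$g(s)=\sum_{j\ge0}(1+s)^{-j-1}\,\frac1n\sum_{i=1}^n\Bigl(P^j(i,i)-\frac1n\Bigr).$$
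Thus $g(s)$ counts the excess returns of the walk during about $1/s$ steps. If the weighted graphs converge locally to an infinite transitive graph, the limit of $g(s)$ stays bounded as $s\downarrow0$ exactly when that graph is transient. For a connected graph, $2g(0)$ is the mean effective resistance between two independent uniform players.

The second assumption says that the skills diffuse on the time scale $\tau\ge1$.

**(A2)** The processes $\{\rho_t(i)\}_{t\ge0}$, $i=1,\dots,n$, are i.i.d., stationary and centred. Write
$$\rho_{t+1}(i)-\rho_t(i)=d_t(i)+m_t(i),$$
where $d_t(i)$ is the conditional mean of the increment given $\rho_0(i),\dots,\rho_t(i)$. Then
$$|\rho_t(i)|\le B,\qquad |d_t(i)|\le\frac B\tau,\qquad |m_t(i)|\le\frac B{\sqrt\tau},\qquad \mathbb E[m_t(i)^2]\ge\frac1{B\tau}.$$

For instance, (A2) holds with $B=4$ when each skill is the cosine of a symmetric random walk on the circle with steps $\pm\tau^{-1/2}$, started from the uniform distribution.

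The risk of Elo is described by the function
$$\mathcal E(\eta):=\eta+\frac1{\eta\tau}\,g\Bigl(\eta+\frac1{\eta\tau}\Bigr).$$
The first term comes from the noise in the outcomes, and the second from the lag behind the skills.

**Theorem 2.1.** *Assume (A1) and (A2). There is $C_0=C_0(B)\ge1$ such that the following holds for all $A\ge1$, $\tau\ge\tau_0(A,B)$, $\eta\in(0,1]$ and $\beta\in[0,A/\tau]$.*

*(i) If $T\ge\tau$, then $\mathcal R_T(\eta,\beta)\ge c_A\,\mathcal E(\eta)$.*

*(ii) If either $T(\eta^2+1/\tau)\le2A$ or $\beta+\eta\lambda_1\ge C_0(\eta^2+1/\tau)$, then $\mathcal R_T(\eta,\beta)\le C_A\,\mathcal E(\eta)$.*

To construct an estimator that improves on Elo, we use one more assumption. It implies that all degrees are at most $B$.

**(A3)** The comparison graph is connected, and $q_e\ge1/B$ on each of its edges.

Put $\Gamma:=g(\tau^{-1/2})$, and note that $\Gamma\ge1/6$.

**Theorem 2.2.** *Assume (A1) and (A2), and let $T\ge\tau\ge\tau_0(B)$. Then $\mathcal R^*_T\ge c\,\tau^{-1/2}$. If (A3) also holds, then*
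$$\mathcal R_T^*\le\frac Cn\sum_{k=1}^{n-1}\frac1{\sqrt{1+\tau\lambda_k}}\le\frac{C\log(2+\Gamma)}{\sqrt\tau}.\tag{2.1}$$

Together, the two theorems give the dichotomy.

**Corollary 2.3.** *Assume (A1) and (A2), and let $A\ge2C_0$ and $\tau\ge\tau_0(A,B)$.*

*(i) Suppose that either $\beta=0$ and $\tau\le T\le A\tau$, or $\beta=2C_0/\tau$ and $T\ge\tau$. Then*
$$c_A\frac{\Gamma^{1/3}}{\sqrt\tau}\le\inf_\eta\mathcal R_T(\eta,\beta)\le C_A\frac{\Gamma}{\sqrt\tau}.$$
*If (A3) also holds, then*
$$c_A\frac{\Gamma^{1/3}}{\log(2+\Gamma)}\le\frac{\inf_\eta\mathcal R_T(\eta,\beta)}{\mathcal R_T^*}\le C_A\Gamma .$$
*Hence, over any such family of problems with fixed $A$ and $B$, Elo is within a constant factor of the best estimator if and only if $\Gamma$ is bounded.*

*(ii) If $\lambda_1>0$ and $\tau\ge25C_0^2\,g(0)/\lambda_1^2$, then for every $T\ge\tau$ plain Elo satisfies*
$$c\sqrt{g(0)/\tau}\le\inf_\eta\mathcal R_T(\eta,0)\le C\sqrt{g(0)/\tau}.$$

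The dichotomy has a simple explanation. Along an eigenvector of $L$ with eigenvalue $\lambda$, one should average over about $\sqrt{\tau/\lambda}$ rounds. Elo averages over about $1/(\eta\lambda)$ rounds, which is too long when $\lambda$ is small. The function $g$ measures the total cost of these directions.

The difficulty in proving this is that the update is nonlinear, its restoring force saturates, and its linearization moves with the skills. Moreover, we have no uniform control of the individual rating errors, since $n$ is arbitrary. We use two Lyapunov functions. The first is quartic near zero, and it bounds the linearization error by the mean squared error itself (Lemma 4.1). The second is a resolvent form adapted to the current skills, and its drift contains the mean squared error (Lemma 4.3). The two estimates combine to give both bounds of Theorem 2.1.

**Example 2.4.** Let $n$ be even and let $\mathsf M_t$ be a uniform perfect matching. Then $\lambda_1\ge1$ and $g(0)\le1$. For large $\tau$, plain Elo with $\eta=\tau^{-1/2}$ has risk of order $\tau^{-1/2}$, uniformly in $n$ and $T\ge\tau$, and no estimator has a smaller order. The same holds for every family with $\lambda_1$ bounded away from zero. $\square$

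The next example shows that a spectral gap is not necessary for optimality.

**Example 2.5.** Let the players form the torus $(\mathbb Z/m\mathbb Z)^d$, with $m\ge4$ even. Split its edges into $2d$ perfect matchings, and choose one uniformly in each round. The eigenvalues of $L$ are $d^{-1}\sum_{j=1}^d(1-\cos(2\pi k_j/m))$. Hence, for $0\le s\le2$,
$$g(s)\asymp\begin{cases}\min\{m,s^{-1/2}\},&d=1,\\ \log(1+\min\{m^2,1/s\}),&d=2,\\ 1,&d\ge3.\end{cases}$$
Take $m\ge\tau^{1/4}$, in either setting of Corollary 2.3(i). Theorems 2.1 and 2.2 give the following bounds, up to constants.

| | Elo, lower bound for every $\eta$ | Elo, upper bound at $\eta=\tau^{-1/2}$ | Best estimator, upper bound |
|---|---|---|---|
| $d=1$ | $\tau^{-2/5}$ | $\tau^{-1/4}$ | $\tau^{-1/2}\log\tau$ |
| $d=2$ | $\tau^{-1/2}\sqrt{\log\tau}$ | $\tau^{-1/2}\log\tau$ | $\tau^{-1/2}$ |
| $d\ge3$ | $\tau^{-1/2}$ | $\tau^{-1/2}$ | $\tau^{-1/2}$ |

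On smaller tori, Corollary 2.3(ii) gives the exact order for optimally tuned plain Elo at all horizons $T\ge\tau$. It is $\sqrt{m/\tau}$ for $d=1$ and $m^5\le c\tau$, and $\sqrt{\log(m)/\tau}$ for $d=2$ and $m^4\log m\le c\tau$. $\square$

The results have three limits. On large recurrent graphs we prove that Elo is suboptimal, but we do not identify the exact order of its optimally tuned risk. For plain Elo over unbounded horizons, the upper bound needs the gap condition of Theorem 2.1(ii). Finally, (A2) excludes Gaussian skills and skills with large jumps, which are among the models simulated in [1].

## 3. Literature review

For constant skills, Aldous [1] proved that the ratings converge in distribution. Olesker-Taylor and Zanetti [14] obtained error bounds for time-averaged Elo on general graphs, with a projection that keeps the ratings bounded. Cortez and Tossounian [5] treated unprojected Elo with uniformly chosen pairs. They proved exponential convergence in Wasserstein distance and a stationary error bound of order $\sqrt\eta$. Hendrickx, Olshevsky and Saligrama [9] related the offline estimation of constant skills to effective resistance.

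For changing skills, the closest work is that of Zanetti [16]. It bounds the tracking error of Elo from above in terms of the contraction rate of the update and the size of the change per step, and it gives concentration bounds for averaged ratings. The known contraction rate is proportional to $\eta\lambda_1$ [14, Theorem 2.8], so bounds of this kind degenerate with the spectral gap, as happens on large tori of every dimension. Theorem 2.1 uses the independence of the skills to obtain a bound in terms of the whole spectrum, and it supplies a matching lower bound. Smoothly varying skills have been studied in [4, 12], for estimators other than Elo.

Elo is often interpreted as a Bayesian filter whose posterior covariance has been replaced by a multiple of the identity; see [7, 10, 15] for this view and for related algorithms. Corollary 2.3 identifies the graphs on which the simplification costs only a constant factor.

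The form of our rates has linear antecedents. In fixed dimension and for vanishing step size, the theory of adaptive algorithms [3, 8] leads to the expression $\eta+g(0)/(\eta\tau)$, and the sum in (2.1) is the order of the error of the analogous Kalman filter. The special role of dimensions one and two is known for linear consensus systems with additive noise [2]. Resolvent test functions are a standard device for Markov processes [13]. Our contribution is a two-sided analysis of the nonlinear algorithm with binary outcomes, with constants uniform in the number of players and in the graph. We are not aware of an earlier necessary and sufficient condition for the optimality of Elo with changing skills.

## 4. Proofs of the main results

We first fix notation for Theorem 2.1. We take $\tau\ge A^2$, so that $\beta\le\tau^{-1/2}$. Matrix inverses are taken on the zero-sum subspace and extended by zero on the constant vectors. Put
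$$\varepsilon:=\eta^2+\frac1\tau,\qquad G:=(\varepsilon I+\eta L)^{-1},\qquad N:=n\,\mathcal E(\eta)=n\eta+\frac{\operatorname{tr}G}\tau .$$
Since $\varepsilon+\eta\lambda_k\le4$, we have
$$\operatorname{tr}G\ge n/8\qquad\text{and}\qquad n\varepsilon\le8N.\tag{4.1}$$

Let $\mathcal F_t$ be generated by $\rho_0,\dots,\rho_t$ and the games before round $t$, and write $\mathbb E_t$ for conditional expectation given $\mathcal F_t$. Given $\mathcal F_t$, the coordinates of $m_t$ are independent and centred, and $m_t$ is independent of the games of round $t$.

We omit the index $t$ when it is fixed. The error $Y:=X-\Pi\rho$ has zero sum. Define
$$\delta_e:=b_e\cdot\rho,\qquad y_e:=b_e\cdot Y,\qquad w_e:=\sigma'(\delta_e),\qquad \xi_e:=S_e-\sigma(\delta_e),$$
$$\psi_e:=\sigma(\delta_e+y_e)-\sigma(\delta_e),\qquad r_e:=\psi_e-w_ey_e .$$
The variable $\psi_e$ has the sign of $y_e$. Since $|\delta_e|\le2B$,
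$$c\le w_e\le\tfrac14,\qquad c\min\{|y_e|,1\}\le|\psi_e|\le\tfrac14|y_e|,\qquad r_e^2\le\min\{y_e^4,y_e^2\}.\tag{4.2}$$
The increment of the error is
$$h:=Y_{t+1}-Y_t=\eta\sum_{e\in\mathsf M}(\xi_e-\psi_e)b_e-\beta X-\Pi(d+m).\tag{4.3}$$

Let $\varphi$ be the even function with $\varphi(0)=\varphi'(0)=0$ and $\varphi''(x)=\min\{x^2,|x|\}$. Set
$$u_t:=\mathbb E|Y_t|^2,\qquad z_t:=\eta\,\mathbb E\sum_eq_er_{t,e}^2,\qquad \Phi_t:=\mathbb E\sum_i\varphi(Y_t(i)).$$
The first lemma controls the linearization error $z_t$.

**Lemma 4.1.** *There is $C_1=C_1(B)$ such that*
$$z_t\le C_1(\Phi_t-\Phi_{t+1})+C\varepsilon u_t+C_A\varepsilon N .$$

*Proof.* We have $|X_0(i)|\le2B$ and $|X_{t+1}(i)|\le(1-\beta)|X_t(i)|+\eta$. By induction, $\beta|X_t(i)|\le\eta+2B\beta$. Hence (4.3) gives $|h(i)|\le C\sqrt\varepsilon$ for every $i$.

Since $\varphi''(x)\le x^2$, Taylor's formula yields
$$\varphi(x+s)\le\varphi(x)+\varphi'(x)s+x^2s^2+s^4 .$$
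Also $|\varphi'(x)|\le x^2$, and the coordinates of $\Pi d$ are bounded by $2B/\tau$. With $\varphi'$ applied coordinatewise, it follows that
$$\Phi_{t+1}-\Phi_t\le-\eta\,\mathbb ED-\beta\,\mathbb E[\varphi'(Y)\cdot X]+C\varepsilon u_t+Cn\varepsilon^2,\tag{4.4}$$
where $D:=\sum_eq_e\psi_e\,(b_e\cdot\varphi'(Y))$.

Every term of $D$ is nonnegative, because $\varphi'$ is increasing. Since $\varphi''$ is even and increases with $|x|$,
$$|b_e\cdot\varphi'(Y)|\ge2\varphi'(|y_e|/2)\ge c\min\{|y_e|^3,y_e^2\}.$$
By (4.2), this implies
$$D\ge c\sum_eq_er_e^2.\tag{4.5}$$

It remains to bound the regression term. Let $p(i)$ be the value of $\varphi'$ at the projection of $Y(i)$ onto $[-2B,2B]$. The difference $\varphi'(Y(i))-p(i)$ vanishes unless $|Y(i)|>2B$. In that case both this difference and $X(i)=Y(i)+(\Pi\rho)(i)$ have the sign of $Y(i)$. Therefore
$$\varphi'(Y)\cdot X\ge p\cdot X\ge p\cdot\Pi\rho .$$
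Further,
$$|p|\le C|Y|,\qquad |b_e\cdot p|\le C\min\{|y_e|,1\},\qquad |b_e\cdot p|\le|b_e\cdot\varphi'(Y)|.$$
The last two bounds and (4.2) give $p^\top Lp\le CD$. By the Cauchy–Schwarz and Young inequalities,
$$\beta|p\cdot\Pi\rho|\le\beta\bigl(\varepsilon|p|^2+\eta\,p^\top Lp\bigr)^{1/2}(\rho^\top G\rho)^{1/2}\le\frac\eta2D+C\varepsilon|Y|^2+C\beta^2\rho^\top G\rho .$$
The coordinates of $\rho$ are independent and centred, so
$$\beta^2\,\mathbb E[\rho^\top G\rho]\le A^2B^2\tau^{-2}\operatorname{tr}G\le C_A\varepsilon N .$$
Insert these estimates into (4.4), and use (4.1) and (4.5). $\square$

We turn to the second Lyapunov function. Fix $\kappa\ge\beta$ such that $\mu:=\kappa+\eta\lambda_1\ge\varepsilon$, and define
$$L_t:=\sum_eq_ew_{t,e}b_eb_e^\top,\qquad K_t:=(\kappa I+\eta L_t)^{-1},$$
$$v_t:=\mathbb E[Y_t^\top K_tY_t],\qquad Q_t:=\mathbb E[h_t^\top K_th_t].$$
We have $cL\preceq L_t\preceq L$, and $\kappa+\eta\lambda_k\ge(\varepsilon+\eta\lambda_k)/2$ for $k\ge1$. Consequently,
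$$\|K_t\|\le C/\mu,\qquad K_t\preceq CG,\qquad \eta K_t^{1/2}LK_t^{1/2}\preceq CI.\tag{4.6}$$
Put $f:=-\Pi(\beta\rho+d)$. The coordinates of $\beta\rho+d$ are independent, centred and bounded by $2AB/\tau$. Thus
$$\mathbb E[f^\top Kf]\le C\,\mathbb E[f^\top Gf]\le C_A\tau^{-2}\operatorname{tr}G\le C_AN/\tau.\tag{4.7}$$

**Lemma 4.2.** *We have $Q_t\le C(\varepsilon/\mu)u_t+C_AN$. If $\kappa=\beta+\varepsilon$, then also $Q_t\ge c_AN$.*

*Proof.* Write
$$h=\eta\sum_{e\in\mathsf M}\xi_eb_e-\Pi m+\tilde h,\qquad\text{where }\tilde h:=f-\beta Y-\eta\sum_{e\in\mathsf M}\psi_eb_e .$$
Given $\mathcal F_t$ and $\mathsf M$, the vector $\tilde h$ is fixed, while the $\xi_e$ and $m$ are independent and centred, and $\xi_e$ has variance $w_e$. Hence
$$Q_t=\eta^2\,\mathbb E\operatorname{tr}(KL_t)+\mathbb E[m^\top Km]+\mathbb E[\tilde h^\top K\tilde h].\tag{4.8}$$
The first term is at most $n\eta$, and the second is at most $C\operatorname{tr}G/\tau$. Since $\mathsf M$ is a matching, (4.2) gives $|\tilde h-f|\le(\beta+\eta/2)|Y|\le C\sqrt\varepsilon\,|Y|$. The upper bound now follows from (4.6) and (4.7).

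If $\kappa=\beta+\varepsilon$, then $\kappa\le(A+1)\varepsilon$ and $K\succeq G/(A+1)$. By (4.8) and (A2),
$$Q_t\ge c_A\bigl(\eta^2\operatorname{tr}(GL)+\operatorname{tr}G/\tau\bigr).$$
For $\eta\ge1/\tau$ we have $\varepsilon+\eta\lambda_k\le4\eta$, so $\eta^2\operatorname{tr}(GL)\ge\eta\operatorname{tr}L/4\ge cn\eta$ by (A1). For $\eta<1/\tau$, (4.1) gives $\operatorname{tr}G/\tau\ge n\eta/8$. In both cases $Q_t\ge c_AN$. $\square$

The next lemma extracts $u_t$ from the drift of $v_t$. The matrix $K_{t+1}$ is correlated with $Y_{t+1}$, and the second half of the proof deals with this correlation.

**Lemma 4.3.** *If $\tau\ge C$, then for every $\theta\in[\tau^{-1/2},1]$,*
$$\bigl|v_{t+1}-v_t+2u_t-2(\kappa-\beta)v_t-Q_t\bigr|\le C\sqrt{z_tv_t}+\frac{C(v_t+Q_t)}{\theta\tau}+C_A\theta N .$$

*Proof.* Write $K=K_t$, $K'=K_{t+1}$ and $Y'=Y_{t+1}$. We first keep $K$ fixed. By (4.3),
$$\mathbb E_th=-(\eta L_t+\beta I)Y-\eta\sum_eq_er_eb_e+f .$$
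Since $\eta KL_t=\Pi-\kappa K$, we obtain
$$\mathbb E[Y'^\top KY']-v_t=-2u_t+2(\kappa-\beta)v_t+Q_t-2\eta\,\mathbb E\sum_eq_er_e(b_e\cdot KY)+2\,\mathbb E[f^\top KY].$$
By Cauchy–Schwarz and (4.6),
$$\Bigl|\eta\,\mathbb E\sum_eq_er_e(b_e\cdot KY)\Bigr|\le\sqrt{z_t}\,\bigl(\eta\,\mathbb E[Y^\top KLKY]\bigr)^{1/2}\le C\sqrt{z_tv_t}.$$
By (4.7),
$$|\mathbb E[f^\top KY]|\le(C_ANv_t/\tau)^{1/2}\le\frac{v_t}{\theta\tau}+C_A\theta N .$$

It remains to estimate $\mathbb E[Y'^\top(K'-K)Y']$. By Taylor's formula and (A2),
$$w_{t+1,e}-w_{t,e}=\sigma''(\delta_e)(b_e\cdot m)+O(1/\tau)$$
uniformly in $e$. Here and below, $O(\cdot)$ hides a constant depending only on $B$. Put
$$J:=\eta\sum_eq_e\sigma''(\delta_e)(b_e\cdot m)\,b_eb_e^\top,\qquad \Xi:=\eta K^{1/2}(L_{t+1}-L_t)K^{1/2}.$$
The last inequality in (4.6) shows that, in operator norm,
$$K^{1/2}JK^{1/2}=O(\tau^{-1/2}),\qquad \Xi=K^{1/2}JK^{1/2}+O(1/\tau).$$
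For $\tau\ge C$ we have $\|\Xi\|\le1/2$. Expanding $K'=K^{1/2}(I+\Xi)^{-1}K^{1/2}$ then gives
$$Y'^\top(K'-K)Y'=-Y'^\top KJKY'+O(1/\tau)\,Y'^\top KY'.\tag{4.9}$$

Write $Y'=\tilde Y-\Pi m$. Given $\mathcal F_t$, the vectors $\tilde Y$ and $m$ are independent, and $J$ is linear in $m$. Therefore
$$\mathbb E_t[\tilde Y^\top KJK\tilde Y]=0,\qquad |\mathbb E_t[m^\top KJKm]|\le C\tau^{-1/2}\,\mathbb E_t[m^\top Km]\le C\tau^{-3/2}\operatorname{tr}K .$$
For the cross term, let $\bar Y:=\mathbb E_t\tilde Y=\mathbb E_tY'$ and $\Sigma:=\mathbb E_t[mm^\top]$. The matrix $\Sigma$ is diagonal, with norm at most $B^2/\tau$. Hence
$$\begin{aligned}|\mathbb E_t[\tilde Y^\top KJKm]|&=\Bigl|\eta\sum_eq_e\sigma''(\delta_e)(b_e\cdot K\bar Y)(b_e^\top\Sigma Kb_e)\Bigr|\\&\le\frac C\tau\Bigl(\eta\sum_eq_e(b_e\cdot K\bar Y)^2\Bigr)^{1/2}\Bigl(\eta\sum_eq_e|Kb_e|^2\Bigr)^{1/2}\\&\le\frac C\tau(\bar Y^\top K\bar Y)^{1/2}(\operatorname{tr}K)^{1/2},\end{aligned}$$
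where the last step uses $\eta KLK\preceq CK$ in both factors.

Finally, Jensen's inequality gives $\mathbb E[\bar Y^\top K\bar Y]\le\mathbb E[Y'^\top KY']\le2(v_t+Q_t)$, and (4.6) gives $\operatorname{tr}K/\tau\le CN$. By (4.9) and Young's inequality,
$$|\mathbb E[Y'^\top(K'-K)Y']|\le\frac{C(v_t+Q_t)}{\theta\tau}+C(\theta+\tau^{-1/2})N .$$
Since $\theta\ge\tau^{-1/2}$, the lemma follows. $\square$

We can now prove the two bounds for Elo.

*Proof of Theorem 2.1.* We begin with (ii). Apply Lemma 4.3 with $\theta=1$, together with Lemma 4.2. Since $v_t\le Cu_t/\mu$, the term $C\sqrt{z_tv_t}$ is at most $u_t/2+C_2z_t/\mu$ for some $C_2=C_2(B)$. Thus
$$v_{t+1}\le\bigl(1+2(\kappa-\beta)\bigr)v_t-\Bigl(\frac32-\frac{C\varepsilon}\mu\Bigr)u_t+\frac{C_2}\mu z_t+C_AN .$$
Put $W_t:=v_t+C_1C_2\Phi_t/\mu\ge0$. By Lemma 4.1 and $\varepsilon\le\mu$,
$$W_{t+1}\le\bigl(1+2(\kappa-\beta)\bigr)W_t-\Bigl(\frac32-\frac{C_3\varepsilon}\mu\Bigr)u_t+C_AN,$$
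where $C_3$ depends only on $B$. Define $C_0:=\max\{1,2C_3\}$.

If $\beta+\eta\lambda_1\ge C_0\varepsilon$, take $\kappa=\beta$. Otherwise $T\varepsilon\le2A$, and we take $\kappa=\beta+C_0\varepsilon$. In both cases $\mu\ge C_0\varepsilon$, and $\alpha:=1+2(\kappa-\beta)$ satisfies $1\le\alpha^T\le\mathrm e^{4AC_0}$. We obtain
$$u_t\le\alpha W_t-W_{t+1}+C_AN .$$
Divide by $\alpha^{t+1}$, sum over $t<T$, and use $W_0=0$. This gives $\sum_{t<T}u_t\le C_ATN$, which is (ii).

For (i), take $\kappa=\beta+\varepsilon$. Then $v_t\le u_t/\varepsilon\le\tau u_t$, and
$$C\sqrt{z_tv_t}\le\frac\theta\varepsilon z_t+\frac C\theta u_t .$$
Since $\theta\tau\ge\sqrt\tau$, the term $CQ_t/(\theta\tau)$ in Lemma 4.3 is at most $Q_t/2$ for large $\tau$. Lemmas 4.3 and 4.1 therefore give
$$v_{t+1}-v_t\ge\frac{Q_t}2-C_A\theta N-\frac C\theta u_t+\frac{C_1\theta}\varepsilon(\Phi_{t+1}-\Phi_t).$$
By Lemma 4.2, we can fix $\theta=\theta(A,B)$ so small that $Q_t/2-C_A\theta N\ge c_AN$. This choice is admissible once $\tau\ge\theta^{-2}$.

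Sum over $t<s$, using $v_0=\Phi_0=0$ and $\Phi_s\ge0$. For every $s<T$ we get
$$c_AsN\le v_s+C_A\sum_{t<T}u_t\le Tu_s+C_A\sum_{t<T}u_t ,$$
where the last step uses $T\ge\tau$. Averaging over $s=0,\dots,T-1$ yields $\sum_{t<T}u_t\ge c_ATN$, which is (i). $\square$

We next consider general estimators. By (A2),
$$\mathbb E|\rho_{t+\ell}(i)-\rho_t(i)|^4\le C(\ell/\tau)^2\qquad\text{for all }t,\ell\ge0.\tag{4.10}$$
For $\ell\le\tau$, this follows from Azuma's inequality for the martingale part and the bound $B\ell/\tau$ on the drift. For $\ell>\tau$, it follows from boundedness.

The following lemma converts the binary outcomes into nearly unbiased linear observations, by one Newton step from a pilot estimate.

**Lemma 4.4.** *Assume (A1)–(A3). For every edge $e$ there are statistics*
$$O_{t,e}=\delta_{t,e}+\zeta_{t,e}+\gamma_{t,e},$$
*computed from $\rho_0$ and the games up to and including round $t$, such that $\{\zeta_t\}_{t\ge0}$ is a martingale difference sequence and*
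$$\mathbb E[\zeta_t\zeta_t^\top]\preceq CI,\qquad \mathbb E[\gamma_t\gamma_t^\top]\preceq(C/\tau)I .$$

*Proof.* Let $\ell=\lceil\sqrt\tau\rceil$. For $t<\ell$, put $\hat\delta_{t,e}:=\delta_{0,e}$. For $t\ge\ell$, project
$$\frac12+\frac1{\ell q_e}\sum_{s=t-\ell}^{t-1}\mathbf 1_{\{e\in\mathsf M_s\}}\Bigl(S_{s,e}-\frac12\Bigr)$$
onto $[\sigma(-2B),\sigma(2B)]$, and let $\hat\delta_{t,e}$ be the image of the result under $\sigma^{-1}$. The displayed quantity is the average of $\sigma(\delta_{s,e})$ over the window, plus an average of bounded martingale differences. Azuma's inequality and (4.10) give, for all $t$,
$$\mathbb E|\hat\delta_{t,e}-\delta_{t,e}|^4\le C(\ell^{-2}+\ell^2\tau^{-2})\le C/\tau .$$
Define
$$O_{t,e}:=\hat\delta_{t,e}+\mathbf 1_{\{e\in\mathsf M_t\}}\frac{S_{t,e}-\sigma(\hat\delta_{t,e})}{q_e\,\sigma'(\hat\delta_{t,e})},\qquad \zeta_{t,e}:=O_{t,e}-\mathbb E_tO_{t,e}.$$
Then $|\zeta_{t,e}|\le C$, and
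$$\gamma_{t,e}=\hat\delta_{t,e}-\delta_{t,e}+\frac{\sigma(\delta_{t,e})-\sigma(\hat\delta_{t,e})}{\sigma'(\hat\delta_{t,e})}.$$
Taylor's formula gives $|\gamma_{t,e}|\le C|\hat\delta_{t,e}-\delta_{t,e}|^2$, so $\mathbb E\gamma_{t,e}^2\le C/\tau$.

Now condition on all the matchings. The variables $\zeta_{t,e}$ and $\gamma_{t,e}$ are functions of the history $(\delta_{s,e},S_{s,e})_s$ of the edge $e$. They change sign when this history is replaced by $(-\delta_{s,e},1-S_{s,e})_s$. The replacement preserves the law, because the skills of the two players are i.i.d. Hence both variables have conditional mean zero.

The histories of disjoint edges are conditionally independent. Each of the two second-moment matrices therefore has at most $2B$ nonzero entries per row. These entries are bounded by $C$ and $C/\tau$, respectively, which proves the claim. $\square$

*Proof of Theorem 2.2.* We start with the lower bound. Fix a player $i$, an integer $1\le\ell\le\sqrt\tau$ and a round $t\ge\ell$. Reveal to the estimator all matchings, the skills of all other players, and $\rho_0(i),\dots,\rho_{t-\ell}(i)$. Estimating $(\Pi\rho_t)(i)$ is then equivalent to estimating
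$$Z:=\rho_t(i)-\rho_{t-\ell}(i),$$
with the error multiplied by $1-1/n\ge1/2$.

Let $\hat Z$ be an estimator of $Z$, and let $\varsigma\in\{-1,1\}$ be its sign. Then $2|Z-\hat Z|\ge|Z|-\varsigma Z$. The martingale part $Z_0:=\sum_{s=t-\ell}^{t-1}m_s(i)$ satisfies
$$|Z-Z_0|\le B\ell/\tau,\qquad \mathbb EZ_0^2\ge\ell/(B\tau),\qquad \mathbb EZ_0^4\le C(\ell/\tau)^2 .$$
By Hölder's inequality, $\mathbb E|Z_0|\ge c\sqrt{\ell/\tau}$.

Consider a second experiment with the same skills and matchings, in which the games of $i$ in rounds $t-\ell,\dots,t-1$ are generated using the frozen skill $\rho_{t-\ell}(i)$. In that experiment $Z_0$ has mean zero given the information of the estimator, so $\varsigma Z_0$ has mean zero. Given the skills and matchings, the Kullback–Leibler divergence between the two laws of the observed outcomes is at most
$$\mathrm{KL}:=\frac18\sum_{s=t-\ell}^{t-1}(\rho_s(i)-\rho_{t-\ell}(i))^2 .$$
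By (4.10), $\mathbb E\,\mathrm{KL}\le C\ell^2/\tau$. Applying Pinsker's inequality conditionally, and then Cauchy–Schwarz, we find in the original experiment that
$$\mathbb E[\varsigma Z_0]\le\mathbb E\bigl[|Z_0|\sqrt{2\,\mathrm{KL}}\bigr]\le C\sqrt{\ell/\tau}\cdot\ell/\sqrt\tau .$$
Consequently,
$$2\,\mathbb E|Z-\hat Z|\ge\sqrt{\ell/\tau}\,\bigl(c-C\ell/\sqrt\tau\bigr).$$
Take $\ell=\lfloor c'\sqrt\tau\rfloor$ with $c'=c'(B)$ small. Then $\mathbb E|Z-\hat Z|^2\ge c\tau^{-1/2}$ for every player and for at least half of the rounds $t<T$. This proves $\mathcal R_T^*\ge c\tau^{-1/2}$.

Now assume (A3). Let $\chi_1,\dots,\chi_{n-1}$ be orthonormal eigenvectors of $L$ for $\lambda_1,\dots,\lambda_{n-1}$. It suffices to estimate each $\chi_k\cdot\rho_t$ with mean squared error at most $C(1+\tau\lambda_k)^{-1/2}$. If $\tau\lambda_k<1$, the estimate $0$ does this, since $\mathbb E(\chi_k\cdot\rho_t)^2\le B^2$.

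If $\tau\lambda_k\ge1$, put
$$o_{t,k}:=\frac1{\lambda_k}\sum_eq_e(b_e\cdot\chi_k)\,O_{t,e}.$$
The squares of the coefficients in this sum add up to at most $1/\lambda_k$. By Lemma 4.4, $o_{t,k}$ is the sum of $\chi_k\cdot\rho_t$, a martingale difference with second moment at most $C/\lambda_k$, and a term with second moment at most $C/(\tau\lambda_k)$. Independence of the players and (4.10) also give
$$\mathbb E(\chi_k\cdot(\rho_t-\rho_s))^2\le C|t-s|/\tau .$$
Let $\ell_k:=\lceil\sqrt{\tau/\lambda_k}\rceil$. Estimate $\chi_k\cdot\rho_t$ by the average of $o_{t-\ell_k,k},\dots,o_{t-1,k}$ when $t\ge\ell_k$, and by $\chi_k\cdot\rho_0$ otherwise. The mean squared error is at most
$$C\Bigl(\frac1{\lambda_k\ell_k}+\frac1{\tau\lambda_k}+\frac{\ell_k}\tau\Bigr)\le\frac C{\sqrt{\tau\lambda_k}} .$$
This proves the first inequality in (2.1).

For the second inequality, we use the Sekanina–Karaganis theorem [11]: the vertices of a finite connected graph can be listed so that consecutive vertices are at distance at most three. Join consecutive vertices by shortest paths. By the degree bound, each edge lies on at most $C$ of these paths. Hence $L$ dominates $c$ times the Laplacian of a path on $n$ vertices, and $\lambda_k\ge ck^2/n^2$.

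Let $F(x):=n^{-1}\#\{k\ge1:\lambda_k\le x\}$ and $\bar\Gamma:=2+\Gamma$. We have just shown that $F(x)\le C\sqrt x$, and the definition of $\Gamma$ gives $F(x)\le\bar\Gamma(x+\tau^{-1/2})$. Thus
$$F(x)\le\min\{1,C\sqrt x,\bar\Gamma x\}+\min\{C\sqrt x,\bar\Gamma\tau^{-1/2}\}.$$
Insert this bound into the identity
$$\frac{\sqrt\tau}n\sum_{k=1}^{n-1}\frac1{\sqrt{1+\tau\lambda_k}}=\frac12\int_0^\infty\frac{F(x)\,\mathrm dx}{(x+1/\tau)^{3/2}} .$$
Split the integral of the first minimum at $\bar\Gamma^{-2}$ and $1$, and that of the second at $1/\tau$ and $\bar\Gamma^2/\tau$. In each case the two outer pieces are at most $C$, and the middle piece is at most $C\log\bar\Gamma$. This completes the proof of (2.1). $\square$

*Proof of Corollary 2.3.* (i) For $\eta=\tau^{-1/2}$ we have $\varepsilon=2/\tau$, so Theorem 2.1(ii) applies in both settings. Moreover,
$$\mathcal E(\tau^{-1/2})\le(1+\Gamma)\tau^{-1/2}\le7\,\Gamma\tau^{-1/2}.$$
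For the lower bound, write $\eta=x\tau^{-1/2}$. Since $g(as)\ge g(s)/a$ for $a\ge1$,
$$\sqrt\tau\,\mathcal E(\eta)\ge x+\frac\Gamma{1+x^2}\ge c\,\Gamma^{1/3}.$$
The last step follows by comparing $x$ with $\Gamma^{1/3}$ and using $\Gamma\ge1/6$. Now apply Theorem 2.1(i). The bounds on the ratio follow from Theorem 2.2.

(ii) Let $\eta_*:=\sqrt{g(0)/\tau}$, so that $\eta_*\le\lambda_1/(5C_0)\le1$. Since $g(0)\ge1/4$,
$$\eta_*^2+1/\tau\le5\eta_*^2\le\eta_*\lambda_1/C_0 .$$
Hence Theorem 2.1(ii) applies at $\eta_*$, with $A=1$ and $\beta=0$, and $\mathcal E(\eta_*)\le2\eta_*$.

For $\eta\ge\eta_*$ we have $\mathcal E(\eta)\ge\eta_*$. For $\eta\le\eta_*$ we have $\varepsilon+\eta\lambda_k\le2\eta_*\lambda_k$ for all $k\ge1$, so
$$\mathcal E(\eta)\ge\frac{g(0)}{2\eta_*\tau}=\frac{\eta_*}2 .$$
Theorem 2.1(i) completes the proof. $\square$

**Remark 4.5.** The initial condition matters little over long horizons. Suppose that Elo starts from any fixed zero-sum vector in $[-2B,2B]^n$, such as $X_0=0$. Lemmas 4.1–4.3 are unchanged, while $\Phi_0\le Cn$ and $W_0\le Cn\tau$. Hence both inequalities of Theorem 2.1 hold up to an additive term $C_A\tau/T$.

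## References

[1] D. Aldous. Elo ratings and the sports model: a neglected topic in applied probability? *Statist. Sci.* 32 (2017), 616–629.

[2] B. Bamieh, M. R. Jovanović, P. Mitra and S. Patterson. Coherence in large-scale networks: dimension-dependent limitations of local feedback. *IEEE Trans. Automat. Control* 57 (2012), 2235–2249.

[3] A. Benveniste, M. Métivier and P. Priouret. *Adaptive Algorithms and Stochastic Approximations.* Springer, 1990.

[4] H. Bong, W. Li, S. Shrotriya and A. Rinaldo. Nonparametric estimation in the dynamic Bradley–Terry model. *AISTATS*, 2020.

[5] R. Cortez and H. Tossounian. Convergence and stationary distribution of Elo rating systems. arXiv:2410.09180.

[6] A. E. Elo. *The Rating of Chessplayers, Past and Present.* Arco, 1978.

[7] M. E. Glickman. Parameter estimation in large dynamic paired comparison experiments. *J. Roy. Statist. Soc. Ser. C* 48 (1999), 377–394.

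[8] L. Guo and L. Ljung. Performance analysis of general tracking algorithms. *IEEE Trans. Automat. Control* 40 (1995), 1388–1402.

[9] J. M. Hendrickx, A. Olshevsky and V. Saligrama. Graph resistance and learning from pairwise comparisons. *ICML*, 2019.

[10] M. Ingram. How to extend Elo: a Bayesian perspective. *J. Quant. Anal. Sports* 17 (2021).

[11] J. J. Karaganis. On the cube of a graph. *Canad. Math. Bull.* 11 (1968), 295–296.

[12] E. Karlé and H. Tyagi. Dynamic ranking with the BTL model: a nearest neighbor based rank centrality method. *J. Mach. Learn. Res.* 24 (2023).

[13] C. Kipnis and S. R. S. Varadhan. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.* 104 (1986), 1–19.

[14] S. Olesker-Taylor and L. Zanetti. An analysis of Elo rating systems via Markov chains. *NeurIPS*, 2024. arXiv:2406.05869.

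[15] L. Szczecinski and R. Tihon. Simplified Kalman filter for on-line rating: one-fits-all approach. *J. Quant. Anal. Sports* 19 (2023).

[16] L. Zanetti. Matrix concentration inequalities for time-inhomogeneous Markov chains. arXiv:2605.24445, 2026.
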